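\documentclass[aps,pre,onecolumn,nofootinbib]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theor}{Theorem}
\newtheorem{corol}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\FF}{\mathbb F}
\newcommand{\KK}{\mathbb K}
\newcommand{\LL}{\mathbb L}
\newcommand{\MM}{\mathbb M}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\fg}{\mathfrak g}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\crk}{cr}
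\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Minimum order of smooth functional observers in polynomial networks\\ dominated by their nodal dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A functional observer estimates selected nodes of a network from measured ones, and its cost is set by its order. The nonlinear theory offers several constructions but has left open how small the order can be. We determine the minimum for networks of scalar polynomial nodes of degree at least three, coupled pairwise by polynomials of sufficiently lower degree. This class contains all networks of cubic nodes with linear or bilinear coupling. The minimum is taken over all smooth, time-invariant state-space observers near a regular point. For exact observers, we obtain a formula valid for all parameter values. For observers with a sufficiently high exponential rate at an equilibrium, a second formula is a lower bound for all parameter values and is attained for generic nodal slopes. Both formulas count the nodes of a smallest subnetwork that satisfies rank conditions on the couplings. For linear coupling, they can far exceed the order needed by the linearized system, and the second is NP-hard to evaluate. On linearly coupled expanders of bounded degree with $n$ nodes and $q\ll n$ sensors, all but $O(q)$ single targets require order $n-O(q)$, wherever the sensors are placed. The proof rests on Puiseux expansions in which the unestimated nodes diverge one at a time.
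\end{abstract}

\maketitle

Monitoring a few nodes of a large network should be cheaper than reconstructing its whole state. Functional observers make this expectation precise: they are dynamical systems, driven by the measurements, that reproduce only the variables of interest. For an observable linear system, Luenberger showed that one such variable can be estimated at any rate with $\nu-1$ states, where $\nu$ is the observability index \cite{Luenberger}. Darouach gave rank conditions for observers of prescribed functionals \cite{Darouach}, on which the theory of functional observability was built \cite{FTJ}. Fernando recently obtained a recursion for the minimum order of reduced linear observers with assignable poles \cite{Fernando}.

Montanari, Duan, Aguirre, and Motter brought this subject to large networks \cite{MDAM} (see also \cite{ZFD}). Their design enlarges the target set by auxiliary \emph{nodes} until Darouach's conditions hold. For linear systems this is a restriction, since combinations of nodes can be much more economical than individual nodes. They also applied the design to a nonlinear model, and closed by asking when it can be extended to nonlinear systems with a guarantee of optimality.

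Existing nonlinear results characterize functional observability \cite{MFPG} or construct observers of a chosen form, for example with decoupled nonlinearities \cite{TFN} or linear error dynamics \cite{KV}. Order $\nu-1$ remains available when derivatives of the measurements may be used as inputs \cite{Kravaris}, but such observers need not have a state-space form. We know of no result that gives the minimum over all smooth state-space observers for a prescribed class of nonlinear network models. The difficulty lies in the lower bound, because an observer may store arbitrary nonlinear combinations of the node states.

In this paper, we solve the problem, locally near regular points, for polynomial networks whose nodal terms dominate the couplings in degree (Assumption~\ref{as}). There are three contributions. First, we prove that in this class no smooth encoding improves on the best choice of nodes. This gives the minimum order of exact observers and, for generic nodal slopes, of fast observers at an equilibrium. The lower bounds need no genericity, so they cover identical nodes and symmetric graphs. Second, for linear coupling, we identify these minima with the node-selection problem of \cite{MDAM}. The restriction made there thus loses nothing once the nodes are cubic. Third, we show for linear coupling that the optimum can be close to the full dimension and can be hard to compute.

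The observer construction follows the geometric approach to decoupling unknown inputs \cite{IKGM,DPI}. The new part is the lower bound. It adapts the method of dominant balances from singularity analysis \cite{Goriely} to the field of functions that an observer determines.

\section*{Results}

\noindent\textbf{Polynomial networks and their observers.}
Consider the network
\begin{equation}
\dot x_i=f_i(x)=\varphi_i(x_i)+\sum_{j\ne i}\gamma_{ij}(x_i,x_j),\qquad i\in\cX=\{1,\dots,n\},
\label{sys}
\end{equation}
which has a link $j\to i$ when $\gamma_{ij}\neq0$. The sensor set $\cS$ and target set $\cT$ are disjoint and nonempty, and $q=|\cS|$. The measurement is $y=Cx=x_\cS$, and the target is $z=Fx=x_\cT$.

\begin{assump}\label{as}
The functions $\varphi_i$ and $\gamma_{ij}$ are real polynomials, $d_i=\deg\varphi_i\ge3$, and every monomial $x_i^ax_j^b$ of $\gamma_{ij}$ satisfies $b\ge1$ and
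\begin{equation}
\frac{\max(a-1,0)}{d_i-1}+\frac{b}{d_j-1}<1 .
\label{deg}
\end{equation}
\end{assump}

For cubic nodes, the permitted monomials are $x_j$ and $x_ix_j$. Terms in $x_i$ alone are counted as part of $\varphi_i$. The class therefore includes diffusively coupled bistable units, and populations with a cubic Allee effect and Lotka--Volterra interactions.

An \emph{observer of order $k$} near a point $p\in\R^n$ is a system
\begin{equation}
\dot w=g(w,y),\qquad \hat z=h(w,y),\qquad w\in\R^k,
\end{equation}
where $g$ and $h$ are any $C^\infty$ maps defined near $(0,Cp)$. We consider two requirements. The first is the usual one \cite{KV} and says that a correctly initialized observer makes no error. The second concerns convergence and does not presuppose the first.

\begin{defin}
The observer is \emph{exact} near $p$ if some smooth map $\tau$ with $\tau(p)=0$ satisfies, near $p$,
\begin{equation}
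L_f\tau=g(\tau,y),\qquad z=h(\tau,y),
\label{exact}
\end{equation}
where $L_f$ is the derivative along $f$.
\end{defin}

\begin{defin}
Let $f(p)=0$. The observer has \emph{rate} $\alpha>0$ at $p$ if $g(0,Cp)=0$, the eigenvalues of $N=\partial_wg(0,Cp)$ have real part at most $-\alpha$, and there are $c,\delta>0$ such that $\|\hat z(t)-z(t)\|\le ce^{-\alpha t}$ whenever $\|w(0)\|<\delta$ and $\|x-p\|<\delta$ throughout $[0,t]$.
\end{defin}

The equilibrium may be unstable, and $c$ and $\delta$ may depend on the observer in any way.

\bigskip
\noindent\textbf{The minimum order.}
Choose a set $\cW\subseteq\cX\setminus\cS$ of \emph{retained} nodes, and call the nodes of $\cH=\cX\setminus(\cW\cup\cS)$ \emph{hidden}. Let $e_j$ be the $j$th coordinate vector, and let $E_\cU=\operatorname{span}\{e_j:j\in\cU\}$. Define $\cD_\cW(x)$ as the span at $x$ of the vector fields
\begin{equation}
e_j,\quad \partial_jf\qquad (j\in\cH)
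\end{equation}
and all their iterated Lie brackets. These are the directions in which the hidden nodes disturb the state. The relevant conditions on $\cW$ are:
\begin{itemize}
\item[(C1)] $\cD_\cW(p)\cap E_\cW=\{0\}$.
\item[(C2)] No nonempty $\cU\subseteq\cW$ is \emph{masked}, meaning that $\partial_jf(p)\in\cD_\cW(p)+E_\cU$ for all $j\in\cU$.
\end{itemize}
Under (C1), the sensors can cancel the effect of the hidden nodes on the retained ones. Under (C2), every group of retained nodes has an effect outside itself that the hidden nodes cannot imitate.

We call $p$ \emph{regular} if, for all $\cU\subseteq\cW\subseteq\cX\setminus\cS$, the spaces $\cD_\cW(x)+E_\cU$ and $\cD_\cW(x)+E_\cU+\R\,\partial_jf(x)$, $j\in\cU$, have their largest dimension at $x=p$. All points outside a proper algebraic subset are regular, and (C1) and (C2) are the same at all regular points. None of these notions depends on the $\varphi_j$, which only add multiples of $e_j$ to $\partial_jf$. Put
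\begin{equation}
\kappa=\min\{|\cW|:\cW\supseteq\cT\text{ satisfies (C1)}\},\qquad
\mu=\min\{|\cW|:\cW\supseteq\cT\text{ satisfies (C1) and (C2)}\}.
\end{equation}

\begin{theor}\label{main}
Let Assumption~\ref{as} hold and let $p$ be regular.
\begin{itemize}
\item[(i)] The minimum order of an observer that is exact near $p$ is $\kappa$.
\end{itemize}
Suppose also that $f(p)=0$ and that every target has a path to a sensor. Then $\mu$ is finite, and:
\begin{itemize}
\item[(ii)] There is $\alpha_0$ such that every observer with rate $\alpha\ge\alpha_0$ at $p$ has order at least $\mu$.
\item[(iii)] Observers of order $\mu$ exist with every rate, provided that the diagonal of the Jacobian $A=Df(p)$ avoids a proper algebraic subset of $\R^n$. This subset depends only on the couplings, $p$, $\cS$, and $\cT$.
\end{itemize}
\end{theor}

The observers are constructed in Methods, and the proof is in Section~\ref{s1} of the Supporting Information. A threshold in (ii) is unavoidable: at an exponentially stable equilibrium, the constant estimate $\hat z=Fp$ already has a positive rate.

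The reason for the lower bound can be seen in complex time. A cubic node can blow up like $(t_*-t)^{-1/2}$. This singularity is integrable, so the neighbors of the node stay bounded, as do the sensors and an observer driven by them. The observer therefore cannot determine a linear combination involving that node, unless a second node diverges at the same instant. We turn this picture into an algebraic argument in which Liouville's formula excludes simultaneous divergence.

\bigskip
\noindent\textbf{Cut ranks and node selection.}
Call the coupling \emph{factorized} if $\gamma_{ij}=G_{ij}\pi_i(x_i)\psi_j(x_j)$, where $G$ is a real weight matrix and $\pi_i,\psi_j$ are nonzero polynomials with $\psi_j(0)=0$. Linear coupling is the case $\pi_i=1$, $\psi_j=x_j$. The \emph{cut rank} of a node set is $\crk(\cH)=\rank G_{\cX\setminus\cH,\cH}$.

\begin{corol}\label{cut}
Under Assumption~\ref{as} with factorized coupling, a point $p$ is regular whenever $\pi_i(p_i)\psi_i'(p_i)\ne0$ for all $i$. Condition (C1) is equivalent to
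\begin{equation}
\rank G_{\cS,\cH}=\crk(\cH).
\label{cut1}
\end{equation}
Given (C1), condition (C2) is equivalent to
\begin{equation}
\crk(\cH\cup\cU)>\crk(\cH)\quad\text{for every nonempty }\cU\subseteq\cW.
\label{cut2}
\end{equation}
\end{corol}

For generic weights on a given graph, these ranks are sizes of maximum matchings. The numbers $\kappa$ and $\mu$ are then determined by the graph, the sensors, and the targets.

To compare with \cite{MDAM}, let $F_0$ range over the matrices formed by the rows of the identity indexed by a set $\cW$ with $\cT\subseteq\cW\subseteq\cX\setminus\cS$. Darouach's conditions, in the form needed for pole assignment \cite{Darouach,FTJ}, are
\begin{equation}
\rank\begin{bmatrix}C\\CA\\F_0\\F_0A\end{bmatrix}=\rank\begin{bmatrix}C\\CA\\F_0\end{bmatrix},
\qquad
\rank\begin{bmatrix}C\\CA\\F_0(A-\lambda I)\end{bmatrix}=\rank\begin{bmatrix}C\\CA\\F_0\end{bmatrix}\quad\text{for all }\lambda\in\C.
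\label{dar}
\end{equation}

\begin{corol}\label{node}
Under Assumption~\ref{as} with linear coupling, $\kappa$ is the fewest rows of such an $F_0$ satisfying the first condition in \eqref{dar}. For a generic diagonal of $A$, $\mu$ is the fewest rows of such an $F_0$ satisfying both.
\end{corol}

\bigskip
\noindent\textbf{The cost of nonlinearity in large networks.}
The minimum order can jump under an arbitrarily weak cubic term.

\begin{example}\label{dense}
Let $\dot x_i=(Ax)_i-\epsilon x_i^3$, with $A$ a generic dense matrix, $p=0$, one target, and $q\le n/2$. For $\epsilon=0$, Luenberger's observer has order $\lceil n/q\rceil-1$. For $\epsilon\neq0$, we use $\crk(\cH)=\min(|\cH|,n-|\cH|)$. Condition \eqref{cut1} becomes $|\cH|\le q$, and \eqref{cut2} strengthens it to $|\cH|<q$. Hence $\mu=n-2q+1$. With $n=1000$ and $q=100$, arbitrarily fast estimation takes at most $9$ states for $\epsilon=0$ and exactly $801$ for every $\epsilon\ne0$.
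\end{example}

Sparse networks can be just as demanding. Call the graph an \emph{$\varepsilon$-expander} if every node set $\cW$ has at least $\varepsilon\min(|\cW|,n-|\cW|)$ in-neighbors outside $\cW$. Random regular graphs of fixed degree at least three have this property with high probability, for some fixed $\varepsilon>0$ \cite{HLW}.

\begin{corol}\label{exp}
Let Assumption~\ref{as} hold with factorized coupling, on an $\varepsilon$-expander with in-degrees at most $\Delta$. Put $c=(\Delta+1)/\varepsilon$ and place $q<n/(3c)$ sensors in any way. For all but at most $cq$ unmeasured nodes $t$, the target set $\cT=\{t\}$ has $\mu\ge\kappa\ge n-cq$.
\end{corol}

In such a network every node has a path to every sensor. Nevertheless, estimating a typical node exactly, or at a high rate, takes almost as many states as the network itself has.

\bigskip
\noindent\textbf{Finding the optimal nodes.}
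Theorem~\ref{main} reduces a search over smooth maps to a search over node sets. The latter is finite but hard.

\begin{corol}\label{np}
Computing $\mu$ is NP-hard, even for cubic nodes with linear coupling of unit weight on an acyclic graph.
\end{corol}

In particular, Corollary~\ref{node} justifies the optimization problem of \cite{MDAM} but not its greedy solution.

\begin{example}
Take linear coupling, target $1$, sensor $5$, and links $1\to5$, $2\to5$, $4\to5$, $2\to1$, and $3\to2$. Algorithm~2 of \cite{MDAM} adds only in-neighbors of nodes already retained, and so arrives at $\{1,2,3\}$. The smaller set $\{1,4\}$ also satisfies \eqref{cut1}, and $\kappa=2$. Neither set satisfies \eqref{cut2}, and $\mu=4$. Thus the greedy set need not be minimal, and the first condition in \eqref{dar} does not imply the second. Corollaries~1 and~2 of \cite{MDAM} fail in this example, and we do not use them.
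\end{example}

\section*{Discussion}

For the networks considered here, Theorem~\ref{main} provides the guarantee of optimality asked for in \cite{MDAM}, and the comparison is with all smooth time-invariant state-space observers. It also shows where the savings of a functional observer come from. With linear coupling, the targets must lie on one side of a cut whose rank is at most the number of sensors. The further compression available in linear systems does not survive cubic nodal terms. In Example~\ref{dense}, for instance, the input--output observers of \cite{Kravaris} have order at most $9$, but no exact smooth state-space observer has fewer than $800$ states.

The strict inequality in \eqref{deg} cannot be relaxed to allow equality. Consider
\[
\dot x_1=x_1^3,\qquad \dot x_2=x_2^3,\qquad \dot y=y^3+x_1^2+x_2^2,\qquad \dot z=z^3+x_1-x_2 .
\]
Hiding either $x_1$ or $x_2$ puts the target direction in $\cD_\cW$, so $\kappa=3$. Yet $w_1=z$ and $w_2=(x_1-x_2)e^{-3y/2}$ obey
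\[
\dot w_1=w_1^3+w_2e^{3y/2},\qquad \dot w_2=-\tfrac12w_2\left(w_2^2e^{3y}+3y^3\right),
\]
which is an exact observer of order two.

Several questions remain. Our proof gives no estimate of $\alpha_0$, and hence no quantitative trade-off between order and accuracy at a fixed tolerance. It does not apply to nonsmooth observers, and the observers we construct converge only locally. Finally, Assumption~\ref{as} excludes quadratic nodes and the power-grid and epidemic models of \cite{MDAM}. In those models the sensors can respond on the time scale of the blow-up, and we do not know the minimum order.

\section*{Methods}

\noindent\textbf{Observer design.}
Let $p$ be regular and let $\cW\supseteq\cT$ satisfy (C1). Near $p$, the distribution $\cD_\cW$ is involutive and has constant rank. By Frobenius' theorem there is a smooth map $\zeta$ with $\zeta(p)=0$ and $\ker D\zeta=\cD_\cW$. For $j\in\cH$ we have $\partial_j\zeta=0$ and $\partial_jL_f\zeta=D\zeta\,\partial_jf=0$. Hence $\zeta$ and $L_f\zeta$ are functions of $(x_\cW,y)$.

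By (C1), the restriction $P$ of $D\zeta(p)$ to $E_\cW$ is injective. Take a left inverse $L$ of $P$ and put $\tau=L\zeta$. The implicit function theorem gives $x_\cW=\eta(\tau,y)$. Then
\begin{equation}
\dot w=L\,(L_f\zeta)\big(\eta(w,y),y\big),\qquad \hat z=\eta_\cT(w,y)
\label{design}
\end{equation}
is an exact observer of order $|\cW|$. For linear coupling, $\zeta$ and $\eta$ can be taken affine.

\bigskip
\noindent\textbf{Assigning the rate.}
Suppose $f(p)=0$, and let $Q$ be the restriction of $D\zeta(p)A$ to $E_\cW$. The left inverses of $P$ are $L=P^\dagger+KP^\perp$, where $P^\dagger$ is the Moore--Penrose inverse, the rows of $P^\perp$ span the left kernel of $P$, and $K$ is free. For \eqref{design}, $N=LQ=P^\dagger Q+KP^\perp Q$. By the Popov--Belevitch--Hautus test, its spectrum can be assigned freely if $Q-\lambda P$ is injective for all $\lambda\in\C$. With all spaces complexified, this says
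\begin{equation}
v\in E_\cW,\quad \lambda\in\C,\quad (A-\lambda I)v\in\cD_\cW(p)\quad\Longrightarrow\quad v=0.
\label{pbh}
\end{equation}
Under \eqref{pbh}, place the spectrum to the left of $-\alpha-1$. The error $\xi=w-\tau(x)$ obeys $\dot\xi=[N+O(\|\xi\|+\|x-p\|)]\,\xi$. A quadratic Lyapunov function shows that $\|\xi(t)\|=O(e^{-\alpha t})$ if $\xi(0)$ is small and $x$ stays near $p$. So \eqref{design} has rate $\alpha$.

\clearpage
\begin{center}
\Large\textbf{Supporting Information}
\end{center}

\noindent\textbf{Notation.}
We write $\FF[[x]]$ for the formal power series over a field $\FF\supseteq\R$, and $da=(\partial_1a,\dots,\partial_na)$. Two standard facts about fields of characteristic zero are used. Derivations extend uniquely to algebraic extensions. Also, the Puiseux series over an algebraically closed field form an algebraically closed field.

Given $\cW$, put $\cV=\cW\cup\cS$. Since the coupling is pairwise,
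\begin{equation}
f_\cV(x)=Y_0(x_\cV)+\sum_{j\in\cH}\sum_{b\ge1}x_j^b\,Y_{j,b}(x_\cV)
\label{split}
\end{equation}
for polynomial vector fields $Y_0,Y_{j,b}$ on $E_\cV$. Let $\fg$ be the real Lie algebra generated by the $Y_{j,b}$. Modulo $E_\cH$, the fields $\partial_jf,\partial_j^2f,\dots$ are invertible triangular combinations of $Y_{j,1},Y_{j,2},\dots$. The $e_j$ with $j\in\cH$ commute with $\fg$. Consequently,
\begin{equation}
\cD_\cW(x)=E_\cH\oplus\{Y(x_\cV):Y\in\fg\}.
\label{Dg}
\end{equation}

\section{Proof of the main theorem}\label{s1}

We translate coordinates so that $p=0$. This preserves Assumption~\ref{as}, because new coupling monomials have smaller exponents, and those in $x_i$ alone have degree below $d_i$ and are moved into $\varphi_i$.

A \emph{formal observer} of order $k$ is a solution $(\tau,g,h)$ of \eqref{exact} in formal power series over some field $\FF\supseteq\R$, where $\tau$ has $k$ components and $\tau(0)=0$.

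Suppose $\cW$ satisfies (C1). A union of masked sets is masked, so there is a largest masked set $\cU(\cW)$, possibly empty. By (C1), there is a unique linear map $Z_\cW$ on $E_{\cU(\cW)}$ with
\begin{equation}
Av-Z_\cW v\in\cD_\cW(0)\qquad\text{for all }v\in E_{\cU(\cW)}.
\label{Z}
\end{equation}
Let $\chi$ be the product of the characteristic polynomials of all the $Z_\cW$. When $f(0)=0$, call a formal observer \emph{nonresonant} if $g(0,0)=0$ and $\chi(N)$ is invertible.

\begin{proof}[Proof of Theorem~\ref{main}]
We combine the seven lemmas below. The central one is Lemma~\ref{sep}, which is the only one that uses the degree conditions.

(i) The Taylor series of an exact observer of order $k$ form a formal observer. By Lemmas~\ref{known} and~\ref{c1}, it gives a set $\cW\supseteq\cT$ that satisfies (C1) and has $|\cW|\le k$. So $k\ge\kappa$, and \eqref{design} attains this bound.

To see that $\mu$ is finite, take $\cW=\cX\setminus\cS$, for which $\cD_\cW=\{0\}$. By regularity, no link leaves a masked set. Hence $\cU(\cW)$ contains no target, and Lemma~\ref{prune} applies.

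(ii) Suppose that observers of order $k$ exist with arbitrarily large rates. Lemma~\ref{compact} gives a nonresonant formal observer of order $k$. Let $\cW$ be its set as in (i). By Lemmas~\ref{mask} and~\ref{prune}, $\cW\setminus\cU(\cW)$ contains $\cT$ and satisfies (C1) and (C2). Thus $k\ge\mu$. The achievable rates are therefore bounded for each of the finitely many $k<\mu$.

(iii) Apply Lemma~\ref{gen} and the construction in Methods to a set attaining $\mu$.
\end{proof}

\begin{lemma}[From fast to formal observers]\label{compact}
Let $f(0)=0$. If observers of order $k$ exist with arbitrarily large rates, then there is a nonresonant formal observer of order $k$.
\end{lemma}

\begin{proof}
Put $\Lambda=\|A\|+1$, so that $\|f(x)\|\le\Lambda\|x\|$ near $0$. Fix $m\ge1$. Take an observer with rate $\alpha\ge(2m+2)\Lambda$, large enough that $\chi(N)$ is invertible.

As in \cite{KK}, solve the first equation of \eqref{exact} degree by degree. In degree $l$ one must invert the operator $\tau_l\mapsto D\tau_l\,Ax-N\tau_l$. Each of its eigenvalues is a sum of $l$ eigenvalues of $A$ minus an eigenvalue of $N$, and so has positive real part for $l\le2m+1$. We obtain a polynomial $\tau$ with $\tau(0)=0$ and
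\[
L_f\tau-g(\tau,y)=O(\|x\|^{2m+2}).
\]

Let $\bar x$ have small norm $\delta$, and put $t_\delta=\log(1/\delta)/(2\Lambda)$. The trajectory with $x(t_\delta)=\bar x$ satisfies $\|x(t)\|\le\delta^{1/2}$ on $[0,t_\delta]$. Start the observer at $w(0)=\tau(x(0))$. Then $\xi=w-\tau(x)$ satisfies $\xi(0)=0$ and
\[
\dot\xi=[N+O(\|\xi\|+\delta^{1/2})]\,\xi+O(\delta^{m+1}).
\]
Since $N$ is Hurwitz, $\xi(t_\delta)=O(\delta^{m+1})$. The estimation error at time $t_\delta$ is at most $ce^{-\alpha t_\delta}\le c\delta^{m+1}$. Hence $h(\tau(\bar x),C\bar x)-F\bar x=O(\|\bar x\|^{m+1})$. Both equations of \eqref{exact} thus hold through degree $m$.

Now treat the Taylor coefficients of $(\tau,g,h)$ as unknowns, with $\tau(0)=0$ and $g(0,0)=0$. Each coefficient of \eqref{exact} is a real polynomial equation in finitely many of them. Add an unknown $u$ and the equation $u\det\chi(N)=1$. Every finite subsystem has a real solution, so the equations generate a proper ideal in the polynomial ring of all the unknowns. The quotient by a maximal ideal containing it is a field $\FF\supseteq\R$ in which the whole system has a solution.
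\end{proof}

For the next four lemmas, fix a formal observer of order $k$. Let $\MM$ be the fraction field of $\FF[[x]]$, and put
\begin{equation}
\KK=\{a\in\MM: da\in\operatorname{span}_\MM(d\tau,dy)\},\qquad \cW=\{i\notin\cS:x_i\in\KK\}.
\end{equation}
Informally, $\KK$ consists of the functions determined by the observer state and the measurements. Choose components $u_1,\dots,u_\rho$ of $(y,\tau)$, including all of $y$, whose differentials form a basis of this span. Define $D_\nu$ on $\KK$ by $da=\sum_\nu(D_\nu a)\,du_\nu$.

\begin{lemma}[Functions determined by the observer]\label{known}
$\KK$ is a subfield that is algebraically closed in $\MM$, and the $D_\nu$ are commuting derivations of $\KK$. Every power series in $(\tau,x_\cV)$ lies in $\KK$. Moreover, $\cT\subseteq\cW$ and $|\cW|\le k$.
\end{lemma}

\begin{proof}
Complete $u_1,\dots,u_\rho$ with coordinates $x_i$ to $n$ elements with independent differentials. Take the dual derivations of $\MM$, which are $\MM$-linear combinations of the $\partial_i$. Their commutators are also such combinations and annihilate the $n$ chosen elements, so they vanish. The set $\KK$ is the common kernel of the last $n-\rho$ derivations. It is therefore a subfield, algebraically closed in $\MM$. It is preserved by the first $\rho$ derivations, which restrict to the $D_\nu$.

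The claim about power series follows from the chain rule, and $z=h(\tau,y)$ then gives $\cT\subseteq\cW$. Finally, the $dx_i$ with $i\in\cV$ are independent, so $q+|\cW|\le\rho\le q+k$.
\end{proof}

\begin{lemma}[Separation of hidden nodes]\label{sep}
The elements $1$ and $x_j^b$, for $j\in\cH$ and $b\ge1$, are linearly independent over $\KK$.
\end{lemma}

\begin{proof}
Fix $j\in\cH$. We will expand all coordinates as Puiseux series in $x_j$ at infinity, with the elements of $\KK$ held constant, and show that no other coordinate has a pole.

\smallskip
\emph{Step 1: the expansion.} By Lemma~\ref{known}, $s=x_j$ is transcendental over $\KK$. Complete it with coordinates $x_l$, $l\in\cI$, to a transcendence basis of $\LL=\KK(x_1,\dots,x_n)$ over $\KK$. Put $\KK_1=\KK(x_\cI)$. Extend each $D_\nu$ to $\KK_1$ by $D_\nu x_l=0$ for $l\in\cI$. Then append the $x_l$, $l\in\cI$, to the list $(u_\nu)$, and append the corresponding partial derivatives over $\KK$ to the list $(D_\nu)$. The enlarged family $(D_\nu)$ still commutes, and so does its extension to the algebraic closure $\overline{\KK}_1$.

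The field $\LL$ is algebraic over $\KK_1(s)$, so it embeds over $\KK_1(s)$ in the field of Puiseux series in $1/s$ with coefficients in $\overline{\KK}_1$. Let the $D_\nu$ act on coefficients, and let a prime denote $d/ds$. These derivations commute. They preserve $\KK_1(s)$, and hence $\LL$. For $a\in\LL$,
\begin{equation}
da=a'\,dx_j+\sum_\nu(D_\nu a)\,du_\nu,
\label{chain}
\end{equation}
since both sides are derivations from $\LL$ to $\MM^n$ that agree on $\KK_1(s)$. The enlarged list $(du_\nu)$ need not be independent for this to hold.

We use two consequences of \eqref{chain}. First, the $dx_l$ with $l\ne j$ are independent modulo $dx_j$, so
\begin{equation}
M=(D_\nu x_l)_{l\ne j,\ \nu}\quad\text{has rank }n-1.
\label{rankM}
\end{equation}
Second, put $v_\nu=L_fu_\nu$ and $X=f_j\,d/ds+\sum_\nu v_\nu D_\nu$. Pairing \eqref{chain} with $f$ gives
\begin{equation}
Xx_l=f_l\qquad\text{for all }l.
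\label{flow}
\end{equation}
Each $v_\nu$ is either a component of $g(\tau,y)$, which lies in $\KK$, or equals $f_l$ for some $l\in\cS\cup\cI$.

\smallskip
\emph{Step 2: the dominant balance.} Let $\deg a$ be the highest exponent of $s$ in $a$, with $\deg0=-\infty$. Then $\deg D_\nu a\le\deg a$ and $\deg a'\le\deg a-1$. Put
\[
\theta_l=\max(\deg x_l,0),\qquad \sigma=\max_l\,(d_l-1)\theta_l .
\]
We have $\theta_j=1$, so $\sigma>0$. We write $a\simeq b$ when $\deg(a-b)<\sigma$.

By \eqref{deg}, each monomial $x_l^ax_m^b$ of $\gamma_{lm}$ satisfies $\max(a-1,0)\theta_l+b\theta_m<\sigma$. Therefore
\begin{equation}
\deg\gamma_{lm}<\theta_l+\sigma,\qquad \partial_l\gamma_{lm}\simeq0,\qquad x_l'\,\partial_l\gamma_{jl}\simeq0\quad(l\ne j).
\label{small}
\end{equation}
In particular, $f_l\simeq0$ when $\theta_l=0$. This applies to $l\in\cS\cup\cI$, for which $x_l\in\KK_1$. Hence $v_\nu\simeq0$ for every $\nu$.

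Let $c_l$ be the leading coefficient of $\varphi_l$, and let $\beta_l$ be the coefficient of $s^\sigma$ in $c_lx_l^{d_l-1}$. By \eqref{small},
\begin{equation}
\partial_lf_l\simeq d_l\beta_ls^\sigma\quad\text{for all }l,\qquad f_l/x_l\simeq\beta_ls^\sigma\quad\text{if }\theta_l>0.
\label{lead}
\end{equation}
Put $\beta=\beta_j$, so that $f_j/s\simeq\beta s^\sigma$. Since $v_\nu\simeq0$, every nonzero Puiseux series $a$ satisfies
\begin{equation}
Xa/a\simeq(\deg a)\,\beta s^\sigma .
\label{log}
\end{equation}
Equations \eqref{flow}, \eqref{lead}, and \eqref{log} give $\beta_l=\theta_l\beta$ when $\theta_l>0$. The same holds when $\theta_l=0$, as both sides vanish. An index attaining the maximum $\sigma$ has $\beta_l\ne0$, so $\beta\ne0$.

\smallskip
\emph{Step 3: Liouville's formula.} Apply $D_\nu$ to \eqref{flow}. Since the derivations commute and $D_\nu x_j=0$, we obtain
\[
XM=BM-MR,\qquad B_{lm}=\partial_mf_l-x_l'\,\partial_mf_j\quad(l,m\ne j),\qquad R_{\nu'\nu}=D_\nu v_{\nu'} .
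\]
All entries of $R$ have degree below $\sigma$. By \eqref{small} and \eqref{lead},
\[
\tr B\simeq\beta s^\sigma\sum_{l\ne j}d_l\theta_l .
\]

Let $\omega$ be a minor of $M$ of size $n-1$ with the largest degree. It is nonzero by \eqref{rankM}. Differentiating the determinant shows that $X\omega-(\tr B)\,\omega$ is a signed sum of minors of size $n-1$, each multiplied by an entry of $R$. By the choice of $\omega$, we get $X\omega/\omega\simeq\tr B$. Comparison with \eqref{log}, using $\beta\neq0$, yields
\[
\deg\omega=\sum_{l\ne j}d_l\theta_l .
\]
On the other hand, the entries in row $l$ of $M$ have degree at most $\theta_l$, so $\deg\omega\le\sum_{l\ne j}\theta_l$. Since $d_l>1$, it follows that $\theta_l=0$ for all $l\ne j$.

\smallskip
Finally, suppose $a_0+\sum_{l\in\cH}\sum_{b\ge1}a_{l,b}x_l^b=0$ with coefficients in $\KK$. All terms other than the $a_{j,b}s^b$ have degree at most zero. So $a_{j,b}=0$ for every $b$. As $j\in\cH$ was arbitrary, the relation is trivial.
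\end{proof}

\begin{lemma}[Necessity of (C1)]\label{c1}
The set $\cW$ satisfies (C1).
\end{lemma}

\begin{proof}
Return to the original list $u_1,\dots,u_\rho$, and write $D^{(l)}$ for the derivation attached to the sensor $l\in\cS$. For $i\in\cV$, we have $f_i=\sum_\nu(D_\nu x_i)L_fu_\nu$. Hence
\[
f_i-\sum_{l\in\cS}(D^{(l)}x_i)f_l\in\KK .
\]
Insert \eqref{split} and compare coefficients using Lemma~\ref{sep}. Each $Y=Y_{j,b}$ satisfies
\begin{equation}
Y_i=\sum_{l\in\cS}Y_l\,D^{(l)}x_i\qquad(i\in\cV).
\label{rows}
\end{equation}
Since $D^{(l)}x_m=\delta_{lm}$ for $l,m\in\cS$, equation \eqref{rows} says exactly that $Y$, as a derivation of $\R[x_\cV]$, is the restriction of a $\KK$-linear combination of the $D^{(l)}$. Such combinations are closed under commutators. So \eqref{rows} holds for all $Y\in\fg$.

In any matrix with columns in $\fg$, the rows indexed by $\cW$ are therefore $\KK$-linear combinations of those indexed by $\cS$. Deleting them does not lower the generic rank. By \eqref{Dg}, this is (C1) at generic points, and hence at all regular points.
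\end{proof}

\begin{lemma}[Targets are not masked]\label{mask}
If $f(0)=0$ and the formal observer is nonresonant, then $\cU(\cW)\cap\cT=\emptyset$.
\end{lemma}

\begin{proof}
Write $\cU=\cU(\cW)$ and $Z=Z_\cW$, and extend scalars to $\FF$. Consider the identities satisfied by the observer,
\[
\cJ=\{a\in\FF[[w,x_\cV]]:a(\tau,x_\cV)=0\}.
\]
They have no constant term. Let $X_0=(g,Y_0)$, a formal vector field in $(w,x_\cV)$ that vanishes at the origin. Applying $L_f$ to $a(\tau,x_\cV)=0$ gives
\[
(X_0a)(\tau,x_\cV)+\sum_{j,b}x_j^b\,(Y_{j,b}a)(\tau,x_\cV)=0 .
\]
By Lemma~\ref{sep}, every coefficient vanishes. So $\cJ$ is stable under $X_0$ and under $\fg$.

Let $\cN\subseteq\FF^k\times E_\cV$ be the common kernel of the linear parts of the elements of $\cJ$. Stability under $\fg$ implies $(0,Y(0))\in\cN$ for all $Y\in\fg$. Stability under $X_0$ implies that $\cN$ is invariant under the Jacobian of $X_0$ at the origin. For $v\in E_\cU$, this Jacobian sends $(\xi,v)$ to $(N\xi,(Av)_\cV)$. By \eqref{Dg} and \eqref{Z}, the space $\cN\cap(\FF^k\times E_\cU)$ is then invariant under
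\[
(\xi,v)\mapsto(N\xi,Zv).
\]
Differentiating $a(\tau,x_\cV)=0$ at the origin shows that this space contains $(D\tau(0)v,v)$ for each $v\in E_\cU$.

By nonresonance, $N$ and $Z$ have coprime characteristic polynomials. Some polynomial therefore takes the value $0$ at $N$ and $I$ at $Z$. Applying it gives $(0,v)\in\cN$ for every $v\in E_\cU$. For $t\in\cT$, the series $h_t(w,y)-x_t$ belongs to $\cJ$, and its linear part at $(0,v)$ equals $-v_t$. Thus $v_t=0$ on $E_\cU$, which means $t\notin\cU$.
\end{proof}

\begin{lemma}[Removing masked nodes]\label{prune}
If a set $\cW$ satisfies (C1), then $\cW'=\cW\setminus\cU(\cW)$ satisfies (C1) and (C2).
\end{lemma}

\begin{proof}
Put $\cU=\cU(\cW)$ and $\cP=\cD_\cW+E_\cU$. By regularity, $\cD_\cW$ and $\cP$ have constant rank near $0$, and $\partial_if$ is a section of $\cP$ for $i\in\cU$.

We show that $\cP$ is involutive. Let $j\in\cH$ and $i\in\cU$. Since $\cD_\cW$ is involutive and $[e_j,e_i]=0$, the bracket with $e_j$ preserves the sections of $\cP$. Then $[e_i,\partial_jf]=[e_j,\partial_if]$ is a section of $\cP$, so the bracket with $\partial_jf$ preserves them as well. By the Jacobi identity, so do all the iterated brackets that span $\cD_\cW$. Together with the commuting fields $e_i$, $i\in\cU$, these span $\cP$, which proves the claim.

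The distribution $\cP$ contains the generators of $\cD_{\cW'}$, so $\cD_{\cW'}\subseteq\cP$. Condition (C1) for $\cW$ gives $\cP\cap E_{\cW'}=\{0\}$, and hence (C1) for $\cW'$. If $\cU'\subseteq\cW'$ is masked for $\cW'$, then $\cU\cup\cU'$ is masked for $\cW$. By maximality of $\cU$, the set $\cU'$ is empty.
\end{proof}

\begin{lemma}[Pole assignment for generic slopes]\label{gen}
If $\cW$ satisfies (C1) and (C2), then \eqref{pbh} holds whenever the diagonal of $A$ avoids a proper algebraic subset of $\R^n$ determined by the couplings, $p$, $\cS$, and $\cW$.
\end{lemma}

\begin{proof}
Write $A=A^\circ+\diag(a)$, where $A^\circ$ has zero diagonal. Suppose $(v,\lambda)$ violates \eqref{pbh}, and let $\cU\ne\emptyset$ be the support of $v$. Then $v$ lies in the complex space
\[
V_\cU=\{v\in E_\cU:A^\circ v\in\cD_\cW(0)+E_\cU\}.
\]
This space does not depend on $a$, and it has dimension at most $|\cU|-1$ by (C2). By (C1), the $E_\cU$-component of $A^\circ v$ is a well-defined linear function $Hv$ on $V_\cU$, and
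\[
a_i=\lambda-(Hv)_i/v_i\qquad(i\in\cU).
\]
The right side is unchanged when $v$ is rescaled. So $a_\cU$ lies in the image of a rational map of at most $|\cU|-1$ variables, and it satisfies a nonzero polynomial equation. Taking the product over all $\cU$ and multiplying by the complex conjugate gives a nonzero real polynomial that vanishes at every exceptional $a$.
\end{proof}

\section{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cut}]
For $j\in\cH$, the fields $Y_{j,b}$ span the same real line as $\sum_{i\in\cV}G_{ij}\pi_i(x_i)e_i$ (or vanish with it). These fields commute. By \eqref{Dg}, $\cD_\cW=E_\cH+\diag(\pi)GE_\cH$. Also, $\partial_jf=\psi_j'(x_j)\diag(\pi)Ge_j$ modulo $e_j$. Where all $\pi_i$ and $\psi_i'$ are nonzero, these factors only rescale rows and columns of $G$. All the relevant dimensions are then maximal and can be computed from $G$.

Condition (C1) becomes
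\begin{equation}
v\in E_\cH,\quad (Gv)_\cS=0\quad\Longrightarrow\quad(Gv)_\cW=0,
\label{ker}
\end{equation}
which is \eqref{cut1}. A set $\cU$ is masked exactly when the columns of $G_{\cV\setminus\cU,\,\cU}$ lie in the column space of $G_{\cV\setminus\cU,\,\cH}$. Under \eqref{cut1}, the latter matrix has rank $\crk(\cH)$. Hence $\crk(\cH\cup\cU)\ge\crk(\cH)$, with equality exactly when $\cU$ is masked.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{node}]
Here $A$ and $G$ agree off the diagonal, and $\cD_\cW=E_\cH+AE_\cH$. The common kernel of $C$ and $F_0$ is $E_\cH$, so the first condition in \eqref{dar} is \eqref{ker}.

Assume that it holds. Comparing kernels, the second condition says that $Cv=0$ and $(A-\lambda I)v\in E_\cH$ imply $v_\cW=0$. Splitting $v$ into its parts in $E_\cW$ and $E_\cH$ turns this into \eqref{pbh}. Condition \eqref{pbh} implies (C2), since otherwise an eigenvector of $Z_\cW$ would violate it. The converse holds for a generic diagonal, by Lemma~\ref{gen} applied to each of the finitely many sets $\cW$.
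\end{proof}

\begin{proof}[Proof of Corollary~\ref{exp}]
Let $\cW$ satisfy (C1). By \eqref{cut1}, $G_{\cW,\cH}$ has rank at most $q$. Choose a basis among its rows. Every nonzero column has a nonzero entry in a basis row, so there are at most $\Delta q$ nonzero columns. Counting the sensors as well, $\cW$ has at most $(\Delta+1)q$ outside in-neighbors. Expansion gives $|\cW|\le cq$ or $|\cW|\ge n-cq$. Call the sets of the first kind small.

By \eqref{ker}, the sets satisfying (C1) are closed under unions. The union of two small sets has at most $2cq<n-cq$ nodes, so it is small. Hence the union of all small sets has at most $cq$ nodes. Every target outside it has $\kappa\ge n-cq$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{np}]
We reduce from set cover \cite{Karp}. Create a target for each element, and a sensor and an auxiliary node for each set. Link each target to the sensors of the sets containing it. Link each auxiliary node to its own sensor.

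No unmeasured node has an incoming link, so every $\cW\supseteq\cT$ satisfies (C1). The space $\cD_\cW$ is spanned by the coordinate vectors of the hidden auxiliary nodes and of their sensors. Thus (C2) holds exactly when every target links to a sensor whose auxiliary node is retained. It follows that $\mu$ equals $|\cT|$ plus the minimum size of a cover.
\end{proof}

\end{document}
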